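# The Price of Nesting: Tight Compute Bounds for Nested Deep Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices can adapt to changing resources by running one of several nested subnetworks of a single model. Experiments suggest that these subnetworks are nearly as good as models designed separately for each budget. We determine the worst-case price of nesting for fully-connected ReLU networks, measured in accuracy and allowing arbitrary retraining. Suppose that a nested family must come within $\eta$ of the accuracy of every network of the same depth with at most $B$ multiply–accumulate operations (MACs). For every fixed depth of at least two hidden layers, a MAC overhead of $\tilde\Theta(B^{1-1/k})$ is necessary and sufficient, where $k=\lceil 1/(2\eta)\rceil-1$. At a tolerance of one percentage point this is $B^{48/49}$. The overhead becomes independent of $B$ if the subnetworks remain contiguous slices of one model but need not contain one another. The lower bound rests on a sharp width hierarchy theorem: there are tasks that a network solves perfectly, and on which narrowing any one of its layers by 1% forces accuracy to chance, even if the other layers grow almost exponentially.

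## 1 Introduction

The time and energy available for inference on an edge device change while the device is running. A common response is to train a model that contains smaller models. Slimmable networks (Yu et al., 2019), NestDNN (Fang et al., 2018) and MatFormer (Devvrit et al., 2024) all train such a chain of subnetworks. REDS (Corti et al., 2023) chooses the width of every layer separately for each budget and permutes the neurons so that each subnetwork is a dense, contiguous slice. Switching models then amounts to changing one integer per layer.

These methods rely on nested subnetworks being almost as accurate as independent models of the same cost. This paper determines how far that can fail.

**Guarantees for nested subnetworks.** Corti et al. select neurons by solving an iterative knapsack problem on importance scores. For two budgets $B/2$ and $B$, and additive item costs of at most $B/2$, they prove tight ratios of $2/3$ for growing the small solution (bottom-up) and $1/2$ for shrinking the large one (top-down). They expect similar guarantees when the costs of adjacent layers are coupled. Constant ratios are also known for broad classes of incremental maximization problems (Bernstein et al., 2022; Disser et al., 2021). For a single linear map, Zaccone et al. (2026) show that nested low-rank submodels attain the entire Pareto front.

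All of these results concern additive costs. In a deep network, the cost of a layer is the product of two widths. Moreover, a bound on importance scores does not describe what training can recover afterwards. A lower bound on accuracy has to exclude every choice of widths and weights.

**Width and depth of ReLU networks.** Most lower bounds compare networks of different depths (Eldan and Shamir, 2016; Telgarsky, 2016). Lu et al. (2017) and Vardi et al. (2022) study how much depth is needed to replace width. Closest to our technique is Safran (2026), who separates every pair of adjacent depths exponentially. He uses each layer to create many tiny copies of a task, so that a competing layer is affine on most copies and can be removed. We use the same recursion. Our question, however, requires separating networks of the *same* depth that place their neurons in different layers, even when the competing network has far more parameters.

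**Contributions.**

- We determine the worst-case price of nesting up to polylogarithmic factors, for every accuracy tolerance (Theorem 1) and for prescribed lists of budgets (Theorems 3 and 4). For budgets $B^{1/k},B^{2/k},\dots,B$, no nested family improves by more than such a factor on the overhead of always running the largest model.
- We prove a layerwise width hierarchy that is sharp to a factor $1+\varepsilon$ (Theorem 2). The new ingredient is a layer that creates far more copies than a slightly narrower layer has activation patterns. A competitor with the narrower layer then loses two layers instead of one.
- We identify the source of the loss. The overhead is constant if the slices need not form a chain, or if adjacent layers have comparable widths (Theorem 5).

The next section illustrates the obstacle on two hidden layers. Full proofs are in the Appendix.

## 2 Nesting in a Simple Network

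Consider one input, one output, and hidden widths $(x_1,x_2)$. A forward pass takes $x_1+x_1x_2+x_2$ MACs. Suppose that a good small model has widths $(1,n)$ and a better large model has widths $(n^2,1)$. They cost about $2n$ and $2n^2$ MACs.

A dense network that contains both has widths at least $(n^2,n)$ and costs at least $n^3$. We can accept this cost at the large budget, or we can run the large model at the small budget. Either way we overspend by a factor of order $n$.

This is not yet a lower bound, because training might find equally good models with compatible widths. The widths $(1,n)$, $(n,1)$ and $(\sqrt n,\sqrt n)$ all give $\Theta(n)$ parameters, and they all give the same $O(n)$ bound on the number of linear pieces. Neither count tells them apart. We need tasks that require neurons in one particular layer.

## 3 The Price of Nesting

### 3.1 Cost measures

A *network of depth $L$* on $\mathbb R^d$ has $L$ fully-connected hidden layers with activation $\sigma(t)=\max(t,0)$, followed by one affine output. Weights and biases are arbitrary real numbers. Its *shape* is the vector $x=(x_1,\dots,x_L)$ of positive hidden widths. We write $|x|=\sum_l x_l$ and

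$$\mathrm{MACs}(x)=d\,x_1+\sum_{l=1}^{L-1}x_lx_{l+1}+x_L .$$

Note that $|x|+1\le \mathrm{MACs}(x)$. The cost $\mathrm{MACs}(f)$ of a network $f$ is that of its shape.

A *task* is a distribution on $\mathbb R^d\times\{-1,+1\}$, for any $d$. A network predicts $+1$ exactly when its output is positive, and $\mathrm{acc}(f)$ is the probability that the prediction is correct.

The *slice* of shape $y\le x$ keeps the first $y_l$ neurons of each layer $l$. A *nested family* consists of any number of slices of one network whose shapes form a chain in the coordinatewise order.

### 3.2 Problem formulation

Fix a task and a depth $L$. A family of networks has *overhead $\rho$ at tolerance $\eta$ up to budget $B$* if, for every depth-$L$ network $f$ with $\mathrm{MACs}(f)\le B$, it has a member $g$ with

$$\mathrm{MACs}(g)\le\rho\cdot\mathrm{MACs}(f)\qquad\text{and}\qquad \mathrm{acc}(g)\ge \mathrm{acc}(f)-\eta .$$

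The *price of nesting* $\rho_L(B,\eta)$ is the infimum of all $\rho$ such that every task has a nested family of depth $L$ with this property.

**Theorem 1.** *Fix $L\ge2$ and $0<\eta<1/2$, and let $k$ be the largest integer with $2k\eta<1$. Then*

$$\rho_L(B,\eta)\le 24\,B^{1-1/k}.$$

*The exponent is optimal: as $B\to\infty$,*

$$\rho_L(B,\eta)=\Omega\!\left(B^{1-1/k}\big/\ln^{2L+2}B\right).$$

The lower bound uses only the fact that the shapes form a chain. It therefore holds even if every subnetwork has its own weights, and in particular its own batch normalization parameters.

### 3.3 Layerwise width hierarchy

A *cue* is a bounded random pair $(Z^+,Z^-)$ of points in $\mathbb R^d$. It defines a task with an independent uniform label $Y$ and input $Z^Y$. A network *separates* the pair if its predictions on the two points differ. If this happens with probability at most $p$, its accuracy is at most $(1+p)/2$.

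Let $m=(m_1,\dots,m_L)$ be a vector of nonnegative integers. A shape $y$ of any length *covers* $m$ if an initial segment of $y$ can be divided into $L$ consecutive blocks such that block $l$ is either a single entry greater than $m_l$, or two arbitrary entries. A shape of length $L$ covers $m$ exactly when $y_l>m_l$ for all $l$. A shorter shape never covers $m$.

**Theorem 2.** *Let $M\ge1$, let $0\le m_1,\dots,m_L\le M$ be integers, and let $\varepsilon,\gamma\in(0,1)$. There is a cue in dimension*

$$d\le\left(\frac{4\ln(2M+2)}{\varepsilon}\right)^{L}\left(1+\ln\frac1\gamma\right)$$

*with the following properties.*

*(a) Some depth-$L$ network with widths $x_l\le(1+\varepsilon)m_l+3d$ always outputs $+1$ on $Z^+$ and $-1$ on $Z^-$.*

*(b) Every network whose shape $y$ does not cover $m$ separates the pair with probability at most $(|y|+1)\gamma$.*

For example, fix $L$ and take all $m_l=M$, $\varepsilon=1/200$ and $\ln(1/\gamma)=2M/\ln^{L+1}M$. For large $M$, a network of width at most $1.01M$ is always correct. Every depth-$L$ network with one layer of width at most $M$ has accuracy at most $1/2+o(1)$, even with $\exp(M/\ln^{L+1}M)$ neurons in total. Here $d=o(M)$, so the narrow layer has ample room to pass on the whole input.

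## 4 Worst-Case Performance for Given Budgets

Fix budgets $1\le B_1\le\dots\le B_k=B$ and put $B_0=1$. The price for these budgets is governed by

$$\Lambda=\min_{1\le j\le k}\frac{B_{j-1}B}{B_j}.$$

The ratios $B_j/B_{j-1}$ have product $B$. Hence $\Lambda\le B^{1-1/k}$, with equality for $B_j=B^{j/k}$.

### 4.1 Upper bound and tightness

**Theorem 3.** *Let $f_1,\dots,f_k$ be depth-$L$ networks with $\mathrm{MACs}(f_j)\le B_j$. There is a nested family with at most two members such that, for every $j$, some member costs at most $6\Lambda B_j$ and computes exactly one of $f_j,\dots,f_k$.*

In the worst case, neither further members nor retraining can gain more than a polylogarithmic factor.

**Theorem 4.** *Fix $L\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$. There is a constant $C$ such that the following holds whenever $B\ge2$ and $B_1\ge\Gamma:=C\ln^{2L+2}B$. For any accuracies $1/2=a_0<a_1<\dots<a_k\le1$, there is a task satisfying (a) and (b).*

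*(a) For each $j$, some depth-$L$ network with at most $B_j$ MACs has accuracy $a_j$.*

*(b) Let $g_1,\dots,g_k$ be depth-$L$ networks with shapes $y^1\le\dots\le y^k$ and $\mathrm{acc}(g_j)>a_{j-1}+1/B$ for all $j$. Then*

$$\mathrm{MACs}(g_1)\ge(1-\varepsilon)B\qquad\text{or}\qquad \mathrm{MACs}(g_j)\ge B_{j-1}B/\Gamma\ \text{ for some }j\ge2 .$$

*In particular, $\mathrm{MACs}(g_j)\ge\Lambda B_j/\Gamma$ for some $j$.*

*Moreover, if $s\ge0$ is an integer and $L\ge14s+6$, there is a task satisfying (a) for which this last conclusion holds even when the $g_j$ have depth $L+s$.*

### 4.2 Bottom-up and top-down heuristics

Take the budgets $B/2$ and $B$ analyzed by Corti et al., with $B$ large and $\varepsilon=1/4$. Theorem 4 gives a task on which independent models reach 75% and 100% accuracy. In every nested pair within these budgets, either the small member has accuracy at most $1/2+1/B$, or the large member has accuracy at most $3/4+1/B$.

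Choosing $a_1=1/2+B^{-1/2}$ and $a_2=1$ instead, one member retains at most a fraction $4/\sqrt B$ of the attainable advantage over guessing. So the ratios $2/3$ and $1/2$ have no constant counterpart for this advantage, whatever selection rule and fine-tuning procedure are used.

The same conflict affects importance scores. Consider the depthwise knapsack of Corti et al. with one block, unit MAC coefficients, and at least one filter kept per layer. Let there be $n\ge2$ first-layer filters of score $3+\tau$, with $\tau>0$, and $6n$ pointwise filters. The first kernel of each pointwise filter has score $1$, and all other scores are zero. Keeping $x_0$ and $x_1$ filters costs $x_0(2+x_1)$ and scores at best $(3+\tau)x_0+x_1$.

At budget $3n$ the score is at most $(3+\tau)x_0+3n/x_0-2$. This is convex in $x_0$, and comparing the endpoints shows that the optimum is $(n,1)$. At budget $6n$, bottom-up therefore reaches $(n,4)$ with score $(3+\tau)n+4$, while $(1,6n-2)$ scores more than $6n$. As $n\to\infty$ and $\tau\to0$ the ratio tends to $1/2$, so the constant $2/3$ does not extend to coupled layers.

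## 5 Avoiding the Price of Nesting

Contiguous slices do not have to contain one another. Once-for-all networks (Cai et al., 2020), for instance, let the width of each layer vary independently. This freedom removes the polynomial overhead.

Nesting itself is inexpensive when the good models have balanced widths. Call a shape *$A$-balanced*, for $A\ge1$, if any two adjacent hidden widths are within a factor $A$.

**Theorem 5.** *Let $f_1,\dots,f_r$ be depth-$L$ networks listed by nondecreasing cost.*

*(a) There is one network that has, for every $j$, a slice computing $f_j$ at cost at most $3r^2\,\mathrm{MACs}(f_j)$. Consequently, with $k$ as in Theorem 1, every task has a family of slices with overhead $3(k+1)^2$ at tolerance $\eta$, for all $B$ and $L$.*

*(b) If all $f_j$ are $A$-balanced, there is a nested family in which, for every $j$, some member computes one of $f_j,\dots,f_r$ at cost at most $48A\,\mathrm{MACs}(f_j)$. In particular, $\rho_1(B,\eta)\le48$.*

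The polynomial price thus begins exactly at two hidden layers. The networks in Theorem 4(a) are $B$-balanced and $k$ is arbitrary, so the factor $A$ in part (b) cannot be replaced by a smaller power of $A$.

Theorem 5 concerns inference cost and does not claim to save storage. Its constructions contain large blocks of zeros, which we charge for because dense slices execute them. Our lower bounds do not apply to implementations that skip such blocks.

## 6 Conclusion

Nested dense subnetworks can need almost a factor $B$ more computation than independent models, and Theorem 1 gives the exact exponent at every accuracy tolerance. Different budgets can require width in adjacent layers, and Theorem 2 shows that training cannot move this width elsewhere. Allowing some layers to shrink as the budget grows avoids the problem while keeping contiguous slices.

Three questions remain open. First, our tasks are worst-case, asymptotic constructions with very small margins, and we do not know the price under natural smoothness assumptions. At large depth, sufficiently regular separations meet the circuit complexity barrier of Vardi and Shamir (2020). Second, we allow the nested model only a small constant fraction of additional layers. Third, we have not determined the price for convolutional or attention layers.

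## References

A. Bernstein, Y. Disser, M. Groß and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 2022.

H. Cai, C. Gan, T. Wang, Z. Zhang and S. Han. Once-for-All: Train one network and specialize it for efficient deployment. *ICLR*, 2020.

F. Corti, B. Maag, J. Schauer, U. Pferschy and O. Saukh. REDS: Resource-efficient deep subnetworks for dynamic resource constraints. arXiv:2311.13349, 2023.

Devvrit et al. MatFormer: Nested transformer for elastic inference. *NeurIPS*, 2024.

Y. Disser, M. Klimm, A. Lutz and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. arXiv:2106.14454, 2021.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

B. Fang, X. Zeng and M. Zhang. NestDNN: Resource-aware multi-tenant on-device deep learning for continuous mobile vision. *MobiCom*, 2018.

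Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: A view from the width. *NeurIPS*, 2017.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

J. Yu, L. Yang, N. Xu, J. Yang and T. Huang. Slimmable neural networks. *ICLR*, 2019.

R. Zaccone, S. Laskaridis, M. Ciccone and S. Horváth. FlexRank: Nested low-rank knowledge decomposition for adaptive model deployment. arXiv:2602.02680, 2026.

## Appendix A: Width Hierarchy Theory

A function *cuts* a set if it takes both a positive and a nonpositive value there. If an affine function $g$ does not cut a set, then on that set $\sigma\circ g$ equals either $g$ or zero. We first construct a random copy of a ball that one layer can decode, but that a fixed affine function rarely cuts.

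**Lemma 1.** *Let $n\ge c\ge1$ and $q\ge1$ be integers, and let $K\subset\mathbb R^q$ be the ball of radius $R>0$ about the origin. There are a random affine map $E:\mathbb R^q\to\mathbb R^{c+q}$ and a fixed map $D:\mathbb R^{c+q}\to\mathbb R^q$ such that:*

1. *$D$ has one hidden ReLU layer of width $n+2q$, and $D\circ E$ is always the identity;*
2. *$E(K)$ always lies in a fixed bounded set;*
3. *every fixed affine function cuts $E(K)$ with probability at most $2^q/\binom nc$.*

*Proof.* Put $T=\binom nc$. Identify $z=(z_0,\dots,z_{c-1})\in\mathbb R^c$ with the polynomial $z(t)=t^c+\sum_{r<c}z_rt^r$. For each $i\in\{1,\dots,n\}$, the value $z(i)$ is an affine function of $z$.

For a $c$-element set $S\subseteq\{1,\dots,n\}$ and $u\in(0,1/4)$, let

$$z_{S,u}(t)=\prod_{s\in S}\left(t-s-\tfrac12\right)+u .$$

At an integer $t$, at most two factors have absolute value $1/2$ and all others have absolute value at least $3/2$. The product thus has absolute value at least $1/4$. Hence $z_{S,u}(i)$ has sign $(-1)^{|S\cap\{i,\dots,n\}|}$ for every $u$. Let $\chi_S\in\{0,1\}^n$ indicate the indices $i$ at which this sign is positive. The parities determine $S$, so the $T$ vectors $\chi_S$ are distinct.

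Choose $V\in\mathbb R^{q\times n}$ so that any $q+1$ affinely independent vectors among the $\chi_S$ have affinely independent images. Such a matrix exists. Each of the finitely many conditions has the form $\det(V\Delta)\ne0$, where $\Delta$ is an $n\times q$ matrix of differences of rank $q$. This polynomial in $V$ is not identically zero, as $V=\Delta^{\mathsf T}$ shows.

The images form finitely many full-dimensional simplices in $\mathbb R^q$. Choose $\kappa>0$ so that each has width at least $2\kappa$ in every direction. If there are no such simplices, take $\kappa=1$. Choose $0<\delta\le\kappa/(8RT)$ and define

$$\Phi(z)=V\big(\sigma(z(1)),\dots,\sigma(z(n))\big)^{\mathsf T}.$$

Draw $S$ and $u$ independently and uniformly, and set

$$E(v)=\big(z_{S,u},\ \Phi(z_{S,u})+\delta v\big),\qquad D(z,z')=\frac{z'-\Phi(z)}{\delta}.$$

Since $z'=\sigma(z')-\sigma(-z')$, property 1 holds. Property 2 holds because $S$ takes finitely many values and $u$ is bounded.

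For property 3, write an affine function as $g(z,z')=g_0(z)+\langle b,z'\rangle$. If $b=0$, then $g$ is constant on $E(K)$ and does not cut it. Otherwise rescale $g$ so that $\|b\|=1$, and let $\tau$ be the coefficient of $z_0$ in $g_0$. For numbers $\alpha_S$ that do not depend on $u$ or $v$,

$$g(E(v))=\alpha_S+\beta_Su+\delta\langle b,v\rangle,\qquad \beta_S=\tau+\langle b,V\chi_S\rangle .$$

*Case 1: $|\beta_S|<\kappa$.* For any two such sets, the values $\langle b,V\chi_S\rangle$ differ by less than $2\kappa$. By the choice of $\kappa$, no $q+1$ of the corresponding vectors $\chi_S$ are affinely independent. They therefore lie in an affine subspace of dimension at most $q-1$. Points of this subspace are determined by some set of at most $q-1$ coordinates, so it contains at most $2^{q-1}$ binary vectors. This case has probability at most $2^{q-1}/T$.

*Case 2: $|\beta_S|\ge\kappa$.* A cut requires $|\alpha_S+\beta_Su|\le\delta R$. This confines $u$ to an interval of length at most $2\delta R/\kappa$. Given $S$, its probability is at most $8\delta R/\kappa\le1/T$.

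The total probability is at most $(2^{q-1}+1)/T\le2^q/T$. ∎

**Proof of Theorem 2.** We use induction on $L$, and allow competing networks of every depth $p\ge0$. A network of depth zero is an affine function. For $L=0$, take $Z^\pm=\pm1\in\mathbb R$. The identity satisfies (a), and (b) is vacuous because every shape covers the empty vector.

**Construction.** Let $(U^+,U^-)$ be the cue for $(m_2,\dots,m_L)$. It lies in some ball $K\subset\mathbb R^q$ about the origin. Put $\mu=\ln(2M+2)>1$ and $\lambda=\ln(1/\gamma)$. Apply Lemma 1 with

$$c=\left\lceil \frac{2(q\mu+\lambda)}{\varepsilon}\right\rceil,\qquad n=\lceil(1+\varepsilon)(m_1+c)\rceil .$$

Draw $E$ independently of $(U^+,U^-)$ and set $Z^\pm=E(U^\pm)$. The new dimension $d=c+q$ satisfies

$$d+\lambda\le\left(2+\frac{2\mu}\varepsilon\right)(q+\lambda)\le\frac{4\mu}{\varepsilon}(q+\lambda).$$

Starting from dimension one, this gives the claimed bound on $d$.

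For (a), apply $D$ and then the network for $(U^+,U^-)$, merging the two consecutive affine maps. The new first layer has width

$$n+2q\le(1+\varepsilon)m_1+2c+1+2q\le(1+\varepsilon)m_1+3d .$$

**Counting activation patterns.** The activation pattern of a layer is the set of its neurons with positive pre-activation. A first layer with at most $m_1$ neurons has at most

$$Q=\sum_{i=0}^{c+q}\binom{m_1}{i}$$

patterns on $\mathbb R^{c+q}$. Indeed, an arrangement of $m_1$ hyperplanes has at most $Q$ open cells (Matoušek, 2002, Section 6.1), and after lowering all biases slightly, every original pattern occurs on an open cell.

Every set of size at most $c+q$ is a union of sets of sizes at most $q$ and $c$. Together with Vandermonde's identity, this gives $Q\le(m_1+1)^q\binom{m_1+c}{c}$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$,

$$Q\cdot\frac{2^q}{\binom nc}\le(2M+2)^q\left(\frac{m_1+c}{n}\right)^c\le e^{q\mu-c\varepsilon/2}\le\gamma .\tag{1}$$

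Thus, for any fixed list of at most $Q$ affine functions, the probability that one of them cuts $E(K)$ is at most $\gamma$. Note that $Q\ge1$.

**Removing layers.** Let $f$ have a shape $y=(y_1,\dots,y_p)$ that does not cover $m$. If $p=0$, then $f$ can separate the pair only by cutting $E(K)$, and (1) proves (b).

Let $p\ge1$. Except with probability $y_1\gamma$, no first-layer pre-activation cuts $E(K)$. The first layer then has a single activation pattern on $E(K)$.

*Case 1: $y_1>m_1$.* On this event, $f\circ E$ agrees on $K$ with a network of shape $(y_2,\dots,y_p)$. That shape does not cover $(m_2,\dots,m_L)$, since otherwise $y$ would cover $m$. The reduced network depends on $E$ but not on $(U^+,U^-)$. Conditioning on $E$ and applying the induction hypothesis bounds the separation probability by

$$y_1\gamma+(y_2+\dots+y_p+1)\gamma=(|y|+1)\gamma .$$

*Case 2: $y_1\le m_1$.* Each activation pattern of the first layer turns each pre-activation of the next layer into an affine function of the input. Every neuron of the next layer therefore has a list of at most $Q$ affine functions, and this list does not depend on $E$. By (1), no function on the list cuts $E(K)$, except with probability $\gamma$.

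If $p=1$, the next layer is the output. The prediction is then constant on $E(K)$ except with probability $(y_1+1)\gamma$, as required.

If $p\ge2$, the first two layers are both affine on $E(K)$, except with probability $(y_1+y_2)\gamma$. Then $f\circ E$ agrees on $K$ with a network of shape $(y_3,\dots,y_p)$. That shape does not cover $(m_2,\dots,m_L)$, since otherwise $y$ would cover $m$ with first block $(y_1,y_2)$. Conditioning on $E$ and applying the induction hypothesis adds at most $(y_3+\dots+y_p+1)\gamma$. ∎

**Precision.** The network in (a) can be given integer weights with $\mathrm{poly}(d,\log(M+2))$ bits. The product of the determinants in Lemma 1 has degree at most $qT^{q+1}$, so it is nonzero at some integer matrix $V$ with entries between $0$ and $qT^{q+1}$. Cramer's rule then allows $\log(1/\kappa)\le\mathrm{poly}(c,q,\log n)$. The logarithms of the radii are polynomially bounded as well, and $1/\delta$ can be a power of two. In Theorem 4 this amounts to $\mathrm{polylog}\,B$ bits per weight. The competing networks have unlimited precision.

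## Appendix B: Nesting Theory

We first prove the upper bounds, then construct the task that makes them tight, and finally deduce Theorem 1.

### B.1 Upper bounds

**Lemma 2.** *Let $f_1,\dots,f_r$ be depth-$L$ networks with shapes $x^1,\dots,x^r$. For every layer $l$, choose a total order $\preceq_l$ on their indices, and put $X^j_l=\sum_{i\preceq_l j}x^i_l$. There is a network that has, for every $j$, a slice computing $f_j$ at cost at most $3\,\mathrm{MACs}(X^j)$. If all the orders agree, these slices are nested.*

*Proof.* In layer $l$, place the neurons of the given networks in consecutive groups, in the order $\preceq_l$. Keep their weights, and use zero weights between different networks. As the output bias, use that of the first network in $\preceq_L$.

In the last hidden layer, enlarge every group $j$ that has an immediate predecessor $i$. Add a duplicate of each last-layer neuron of $f_i$, with the same incoming weights and bias and the opposite output weight. Also add one constant neuron that contributes the output bias of $f_j$ minus that of $f_i$.

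Slice $j$ keeps all groups up to and including $j$ in each layer. Every neuron of $f_j$ is present and takes its original value. For $i\prec_L j$, each last-layer neuron of $f_i$ is present together with its duplicate. The two cancel, whichever earlier neurons of $f_i$ are present. The biases telescope to that of $f_j$, so the slice computes $f_j$.

Its widths are $X^j_l$ for $l<L$ and at most $3X^j_L$ in layer $L$. This gives the cost bound. If the orders agree, each slice contains the preceding one. ∎

**Proof of Theorem 3.** If shapes $x$ and $x'$ cost $N$ and $N'$, then

$$\mathrm{MACs}(x+x')\le N+N'+|x||x'|\le N+N'+(N-1)(N'-1)\le2NN'.\tag{2}$$

Let $t$ attain the minimum in the definition of $\Lambda$.

*Case 1: $t=1$.* Use $f_k$ alone. It costs at most $B=\Lambda B_1$.

*Case 2: $t\ge2$.* Apply Lemma 2 to $f_{t-1}$ and $f_k$, in this order in every layer. The small slice costs at most $3B_{t-1}\le3\Lambda$ and serves all $j<t$. By (2), the large slice costs at most $6B_{t-1}B=6\Lambda B_t$, and it serves all $j\ge t$. ∎

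**Reduction to finitely many networks.** Fix a task, a budget $B$ and a tolerance $\eta$, with $k$ as in Theorem 1. We may assume that some network fits the budget. For $j=0,\dots,k$, let $h_j$ be a cheapest network with accuracy at least $1/2+j\eta$, provided that one exists within budget $B$. This gives a list $h_0,\dots,h_{k'}$ of nondecreasing cost, with $k'\le k$. The network $h_0$ has shape $(1,\dots,1)$, because some constant prediction has accuracy at least $1/2$.

For a network $f$ within budget, let $j\le k$ be largest with $\mathrm{acc}(f)\ge1/2+j\eta$, or let $j=0$ if there is no such index. Using $2(k+1)\eta\ge1$ when $j=k$, we have $\mathrm{acc}(f)\le1/2+(j+1)\eta$. Therefore

$$\mathrm{MACs}(h_j)\le\mathrm{MACs}(f),\qquad \mathrm{acc}(h_i)\ge\mathrm{acc}(f)-\eta\quad\text{for } j\le i\le k'.\tag{3}$$

**Proof of Theorem 5.** For (a), order the networks in layer $l$ by their width in that layer, breaking ties arbitrarily. Then $X^j\le r\,x^j$, and Lemma 2 gives cost at most $3r^2\,\mathrm{MACs}(f_j)$. The statement about tasks follows by applying this to $h_0,\dots,h_{k'}$ and using (3).

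For (b), we use geometric spacing of costs, a standard device in incremental optimization. From every cost interval $(4^{t-1},4^t]$ that contains a network, retain the one with the largest index. Apply Lemma 2 to the retained networks, ordered by cost in every layer.

Suppose the cost of $f_j$ lies in $(4^{t-1},4^t]$. Let $X$ be the sum of the retained shapes of cost at most $4^t$, and let $i$ range over these shapes. Let $\nu_{il}$, for $0\le l\le L$, be the $l$-th term of $\mathrm{MACs}(x^i)$. For $1\le l<L$, balance implies that $x^i_l$ and $x^i_{l+1}$ are both at most $\sqrt{A\nu_{il}}$. So the $l$-th term of $\mathrm{MACs}(X)$ is at most $A(\sum_i\sqrt{\nu_{il}})^2$. The first and last terms are additive and obey the same bound. By the triangle inequality in $\mathbb R^{L+1}$,

$$\mathrm{MACs}(X)\le A\Big(\sum_i\sqrt{\mathrm{MACs}(x^i)}\Big)^2\le A\,(2^{t+1})^2\le16A\,\mathrm{MACs}(f_j).$$

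Lemma 2 contributes a further factor of three, and the slice computes a network of index at least $j$. For $L=1$ every shape is $1$-balanced, so (3) gives $\rho_1(B,\eta)\le48$. ∎

### B.2 Tightness

**Proof of Theorem 4.** The input will contain $k$ cues, each carrying a noisy copy of the label. Later cues are more reliable and more expensive to read. The last cue requires a wide first layer, and all others require a wide second layer.

**The task.** We apply Theorem 2 with $M=B$, with $\varepsilon/4$ in place of $\varepsilon$, and with $\gamma=1/(kB^3)$. Let $P=O(\ln^{L+1}B)$ be its dimension bound, rounded up. Set

$$d=\lceil\max(k,12/\varepsilon)\,P\rceil,\qquad w_j=\lfloor(1-\varepsilon)B_j/d\rfloor .$$

Choose $C$ so that $\Gamma\ge16L^2d^2/\varepsilon$. Let $(Z_j^+,Z_j^-)$ be independent cues for the vectors

$$m^k=(w_k,0,0,\dots,0),\qquad m^j=(0,w_j,0,\dots,0)\quad(j<k).$$

Put $\theta_j=2a_j-1$ and $\theta_{k+1}=1$. Independently of the cues, draw a uniform sign $Y_1$ and independent signs $\xi_1,\dots,\xi_k$ with $\mathbb E\,\xi_j=\theta_j/\theta_{j+1}$. Set $Y_{j+1}=\xi_jY_j$. The label is $Y=Y_{k+1}$. The input is $(Z_1^{Y_1},\dots,Z_k^{Y_k})$, padded with zeros to dimension $d$. The padding serves only to obtain the constant $1-\varepsilon$ in (b).

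Since $Y=Y_j\xi_j\cdots\xi_k$, we have $\mathbb E[Y\mid Y_1,\dots,Y_j]=\theta_jY_j$. Thus $Y_j$ is an optimal prediction of $Y$ from $Y_1,\dots,Y_j$, and its accuracy is $a_j$.

**Independent models.** The network of Theorem 2(a) for cue $j$ outputs $Y_j$. Its widths are at most $3P\le\varepsilon d/4$, apart from at most $(1+\varepsilon/4)w_j$ additional neurons in one layer. Each additional neuron costs at most $d+3P\le(1+\varepsilon/4)d$. The total cost is at most

$$(L+1)d^2+(1+\varepsilon/4)^2(1-\varepsilon)B_j\le\frac\varepsilon2B_j+\Big(1-\frac\varepsilon2\Big)B_j=B_j .$$

This proves (a).

**Accuracy forces width.** Let $g$ be a network of any depth with $\mathrm{MACs}(g)\le B^2$, whose shape covers none of $m^j,\dots,m^k$. We claim that

$$\mathrm{acc}(g)\le a_{j-1}+1/B.\tag{4}$$

Replace the input blocks $Z_i^{Y_i}$ by $Z_i^+$ for $i=j,\dots,k$, one at a time. At step $i$, condition on all signs and on all cues except cue $i$. The other input blocks are then constants and can be absorbed into the first-layer biases. What remains is a network of the same shape that does not depend on cue $i$. By Theorem 2(b), this step changes the prediction with probability at most $B^2\gamma=1/(kB)$.

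After all replacements, the prediction depends only on $Y_1,\dots,Y_{j-1}$ and on the cues, which are independent of the signs. Its accuracy is at most $a_{j-1}$. This proves (4).

**Nested models.** If some $g_j$ costs more than $B^2$, the alternative in (b) holds. Otherwise (4) shows that each $y^j$ covers some $m^i$ with $i\ge j$. In particular, $y^k$ covers $m^k$. Let $j$ be the first index for which $y^j$ covers $m^k$. Then $y_1^j\ge w_k+1>(1-\varepsilon)B/d$.

*Case 1: $j=1$.* We have $\mathrm{MACs}(g_1)\ge d\,y_1^1>(1-\varepsilon)B$.

*Case 2: $j\ge2$.* The shape $y^{j-1}$ covers some $m^i$ with $j-1\le i<k$. Hence $y_2^j\ge y_2^{j-1}>(1-\varepsilon)B_{j-1}/d$, and

$$\mathrm{MACs}(g_j)\ge y_1^j\,y_2^j\ge\frac{B_{j-1}B}{4d^2}\ge\frac{B_{j-1}B}{\Gamma}.$$

Since $\Lambda B_j\le B_{j-1}B$ for every $j\ge1$, this proves (b).

**Additional layers.** Let $L\ge14s+6$, and now set $w_j=\lfloor B_j/(4Ld)\rfloor$. Let $m^k$ equal $w_k$ at the odd positions. For $j<k$, let $m^j$ equal $w_j$ at the positions divisible by three. All other entries are zero, and the task is built as before.

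No two of these marked positions are adjacent within one vector. The additional neurons of the $j$-th independent model therefore cost at most $L(1+\varepsilon/4)^2d\,w_j\le B_j/2$, so (a) still holds. The proof of (4) is unchanged.

Suppose that a shape $y$ of length $L+s$ covers $m^k$. The covering has at most $s$ blocks of size two, whereas $m^k$ has more than $s$ odd positions. Some entry of $y$ thus exceeds $w_k$, and $\mathrm{MACs}(y)\ge B/(4Ld)\ge B/\Gamma$.

Suppose that $y$ also covers $m^i$ for some $i<k$. From the first $L$ positions of $y$, delete those that belong to a block of size two in either covering. At least $L-4s>5(2s+1)$ positions remain, in at most $2s+1$ runs. Hence six consecutive positions remain, and each covering matches them to consecutive entries of its vector.

Two of these six positions, at distance three, are matched to marked positions of $m^i$. One of the two is matched to an even position of $m^k$, so it has a neighbor among the six that is matched to an odd position of $m^k$. We have found adjacent widths exceeding $w_i$ and $w_k$. Therefore

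$$\mathrm{MACs}(y)\ge \frac{B_iB}{(4Ld)^2}\ge\frac{B_iB}{\Gamma}.$$

Covering is preserved when widths increase. These two bounds can thus replace those in Cases 1 and 2, and they give $\mathrm{MACs}(g_j)\ge B_{j-1}B/\Gamma\ge\Lambda B_j/\Gamma$ for some $j\ge1$. ∎

### B.3 Proof of Theorem 1

For the upper bound, take the list $h_0,\dots,h_{k'}$ from (3). If $k'=0$, use $h_0$ alone. Otherwise apply the construction of Theorem 3 to $h_1,\dots,h_{k'}$, with their costs as the budgets. Then $\Lambda\le B^{1-1/k}$.

Use Lemma 2 to place $h_0$ before the one or two selected networks. Adding the shape $(1,\dots,1)$ at most doubles each width, so it multiplies a cost by at most four. The selected networks are thus computed with overhead at most $24\Lambda$, and $h_0$ with overhead at most three. By (3), $\rho_L(B,\eta)\le24B^{1-1/k}$.

For the lower bound, apply Theorem 4 with $B_j=B^{j/k}$, $a_j=1/2+j/(2k)$ and $\varepsilon=1/2$. For large $B$ we have $B_1\ge\Gamma$ and, because $2k\eta<1$, also $a_j-\eta>a_{j-1}+1/B$.

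Consider any nested family with overhead $\rho$ on this task. Let $g_j$ be its smallest member of accuracy at least $a_j-\eta$. By Theorem 4(a), this member exists and costs at most $\rho B_j$. The shapes of $g_1,\dots,g_k$ are nondecreasing, so Theorem 4(b) gives

$$\rho\ \ge\ \frac{\Lambda}{\Gamma}\ =\ \frac{B^{1-1/k}}{C\ln^{2L+2}B}.\qquad∎$$
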